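# One Square Suffices: A Short Proof of the Unlearning Time Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated unlearning removes the influence of selected data from a trained model. The theory behind the NoT algorithm of Khalil et al. rests on a lower bound for the fine-tuning time needed to change the gap between the retained and forgotten losses. We derive this bound from one observation: *the loss, plus the squared distance from the initial point divided by the elapsed time, decreases at a rate that is a perfect square.* Without noise, the proof is one differentiation. With noise, it is one application of Itô's formula. The formula for the noise constant in the original supplement turns out to be false, already for linear regression with one parameter. Our computation supplies the missing term, and we show that its weight cannot be lowered. We also give short proofs of the three accompanying theorems on weight negation.

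## 1. Introduction

Federated unlearning asks a jointly trained model to forget part of its training data without being retrained. NoT [5] does this by negating some layers and fine-tuning on the retained data. The case for perturbing the model first is Theorem 1 of [5]. It bounds the fine-tuning time $t$ in terms of the retained loss $f$ and the gap $\delta$ between the retained and forgotten losses:

$$
t\;\ge\;\frac{\mathbb E\big[(\delta(\theta^t)-\delta(\theta^0))^2\big]}{L^2\,\big[\,|f(\theta^0)-\mathbb E f(\theta^t)|+A\,\big]}. \tag{1}
$$

Here $L$ is the Lipschitz constant of $\delta$. The term $A$ is asserted to depend explicitly on the noise and on the Hessian of $f$ along the solution, and to vanish when there is no noise.

The proof in [5] treats gradient flow in three steps. It writes the loss decrease as an integral, writes the displacement as a second integral, and compares them by Cauchy–Schwarz in $L^2([0,t])$. The noisy case is then said to follow similarly. It does not, because the displacement acquires a stochastic integral that the argument omits.

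We replace these steps by one identity. Along gradient flow,

$$
\frac{d}{ds}\left[f(\theta^s)+\frac{\|\theta^s-\theta^0\|^2}{s}\right]=-\left\|\nabla f(\theta^s)+\frac{\theta^s-\theta^0}{s}\right\|^2 .
$$

Comparing the bracket at times $0^+$ and $t$ gives (1) with $A=0$. With noise, the two Itô corrections to the same bracket give $A$. Our **contributions** are:

- We prove (1) by a single computation, for general state-dependent and time-dependent noise, with no convexity assumption.
- We disprove the formula for $A$ given in the supplement of [5], and show that the weight in our additional term is optimal.
- We give short proofs of the theorems of [5] on negation. In particular, one coupling replaces the chain of lemmas behind the Jacobian bound.

## 2. Related Work

**Speed Limits for Training.** The closest work is [5], from which we take the setting and the statements to be proved. Two other lines are relevant. ❶ **Gradient flows:** the estimate $\|\theta^t-\theta^0\|^2\le t\,(f(\theta^0)-f(\theta^t))$ is classical [1]. Seroussi et al. [9] read it as a speed limit for deep learning, and Wojtowytsch and E [11] use a related estimate to bound parameter growth. ❷ **Noisy dynamics:** for isotropic Langevin noise, [9] and [7] bound a Wasserstein distance through entropy production. For discrete stochastic gradient descent, Daneshmand et al. [3] bound the expected displacement by treating the summed gradients and the summed noise separately. *We instead follow the loss and the displacement in a single process.*

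**Sources of the Technique.** Our bracket is, up to normalization, the functional minimized in the Moreau–Yosida approximation [1] and in the Hopf–Lax formula [4]. Lyapunov functions with time-dependent weights are standard in optimization [10]. We therefore claim no novelty for the noise-free identity. Our contribution is its use to prove and repair (1). Maximal coupling [6] and the sign symmetries of neural networks [2] are also classical.

## 3. Preliminaries

A model $\mathcal N^\theta$ has parameters in an open set $\Theta\subset\mathbb R^d$. Its non-negative losses on the retained and forgotten data are $f:=\mathcal L_{D_r}$ and $\mathcal L_{D_u}$. The **loss gap** is $\delta:=|f-\mathcal L_{D_u}|$, and $L<\infty$ is its Lipschitz constant.

Fine-tuning starts at a fixed $\theta^0$ and follows a continuous adapted solution, with values in $\Theta$, of

$$
d\theta^s=-\nabla f(\theta^s)\,ds+\Sigma_s\,dW_s,\qquad \Sigma_s:=\Sigma(\theta^s,s).
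$$

Matrices carry the Frobenius norm, and $\int_0^t\|\Sigma_s\|^2ds<\infty$ almost surely. We take $f\in C^2$, as the use of Itô's formula in [5] requires. Piecewise smooth losses are allowed when $\Sigma\equiv0$ (Appendix A.1). We write

$$
\Delta:=f(\theta^0)-\mathbb Ef(\theta^t),\qquad
B(t):=\frac12\,\mathbb E\int_0^t\big|\mathrm{Tr}\big(\Sigma_s^{\top}\nabla^2f(\theta^s)\Sigma_s\big)\big|\,ds .
$$

The supplement of [5] proposes $A=B(t)$, written there for symmetric $\Sigma$ and without the expectation. Throughout, (1) is read with its denominator cleared, and it is trivial when $A=\infty$. Standard stochastic calculus is used as in [8].

## 4. Unlearning Time

### 4.1. The Bound

**Theorem 1.** *For $t>0$ and $\tau\ge0$, let*

$$
A_\tau:=B(t)+\mathbb E\int_0^t\frac{\|\Sigma_s\|^2}{s+\tau}\,ds .
$$

*If $A_\tau<\infty$, then $\mathbb Ef(\theta^t)<\infty$ and*

$$
\mathbb E\big[(\delta(\theta^t)-\delta(\theta^0))^2\big]\le L^2\,(t+\tau)\,(\Delta+A_\tau). \tag{2}
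$$

*In particular, (1) holds with $A=A_0$. This term depends only on $\Sigma$ and the Hessian along the solution, and it is zero when $\Sigma\equiv0$.* See Appendix A.1 for the proof.

The case $\tau=0$ is the statement in the main text of [5]. The shift $\tau$ handles noise that does not vanish at time zero, for which $A_0$ can be infinite. If $\|\Sigma_s\|\le\sigma$, then $\tau=\eta t$ gives (1) up to a factor $1+\eta$, with $A=B(t)+\sigma^2\log(1+1/\eta)$, for every $\eta>0$.

When the Hessian is bounded below, even this factor can be removed.

**Corollary 1.** *Suppose that $\Theta$ is convex and $\nabla^2f\succeq-\kappa I$ with $\kappa\ge0$. For every $r\in(0,t]$, inequality (1) holds with*

$$
A=B(t)+\frac{e^{2\kappa r}}{r}\,\mathbb E\int_0^r\|\Sigma_s\|^2ds+\mathbb E\int_r^t\frac{\|\Sigma_s\|^2}{s}\,ds .
$$

*If $\|\Sigma_s\|\le\sigma$, the choice $r=\min(t,1/(2\kappa))$ gives $A\le B(t)+\sigma^2\big(e+\log\max(1,2\kappa t)\big)$.* See Appendix A.2.

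### 4.2. Can the Extra Term Be Avoided?

It can be neither dropped nor given a smaller weight.

**Proposition 1.** *Inequality (1) with $A=B(t)$ is false for one-parameter least squares with $\Sigma\equiv1$. It remains false if the square in the numerator is moved outside the expectation.*

**Proposition 2.** *Fix $t>0$ and a continuous $w:(0,t)\to[0,\infty)$. Suppose that (1) holds for all models, datasets and noises with $A=B(t)+\mathbb E\int_0^tw(s)\|\Sigma_s\|^2ds$. Then $w(s)\ge1/s$ for all $s\in(0,t)$.*

Both are proved in Appendix A.3. Neither is needed for Theorem 1.

> *In summary, (1) holds with the Hessian term of [5] plus the noise variance weighted by $1/s$, and no smaller weight works in general.*

## 5. Weight Negation

Khalil et al. also show that negation is *strong* **(C1)** and *resilient* **(C2)**. We keep their theorem numbers and state explicitly the hypotheses their proofs use.

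The network is a finite directed acyclic graph of affine layers with untied parameters, splits, concatenations and fixed activations. Every layer lies on a path from the input to the output. The vector $\theta'$ is obtained from $\theta^*$ by negating the affine layers in a set $\mathscr L_{\rm neg}$.

✦ **(C1)** Among perturbations that nearly preserve the size of a ReLU output, negation moves it nearly the farthest.

**Theorem 2.** *Let $\varphi(y):=\max(y,0)$ coordinatewise, and let $Y,Y'$ be random vectors. If $\mathbb E\big|\|\varphi(Y)\|^2-\|\varphi(-Y)\|^2\big|\le\varepsilon$ and $\mathbb E\big|\|\varphi(Y)\|^2-\|\varphi(Y')\|^2\big|\le\varepsilon$, then*

$$
\mathbb E\|\varphi(Y)-\varphi(-Y)\|^2\ge\mathbb E\|\varphi(Y)-\varphi(Y')\|^2-2\varepsilon .
$$

✦ **(C2)** Negation controls the Jacobian and preserves layer-wise optimality. Below, $\mathcal W$ is the 1-Wasserstein distance between laws, and $\mathrm{TV}(P;Q):=\sup_E|P(E)-Q(E)|$.

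**Theorem 3.** *Suppose that the activations are $C^1$, the input $X$ is bounded, and every directed path from input to output meets $\mathscr L_{\rm neg}$ exactly once. Let $Y$ be the concatenated pre-activation output of $\mathscr L_{\rm neg}$ at $\theta^*$, and let $J^\theta_\ell:=\nabla_{\theta_\ell}\mathcal N^\theta(X)$. Then*

$$
\begin{aligned}
\mathcal W(J_\ell^{\theta^*};J_\ell^{\theta'})&\le K_\ell\,\mathrm{TV}(Y;-Y)&&\text{for }\ell\text{ after }\mathscr L_{\rm neg},\\
\mathcal W(\epsilon J_\ell^{\theta^*};J_\ell^{\theta'})&\le K_\ell\,\mathrm{TV}\big((X,Y);(X,-Y)\big)&&\text{for }\ell\text{ in or before }\mathscr L_{\rm neg}.
\end{aligned}
$$

*Here $\epsilon=-1$ before $\mathscr L_{\rm neg}$ and $\epsilon=1$ otherwise. The constant $K_\ell:=\operatorname{ess\,sup}\|J_\ell^{\theta^*}\|+\operatorname{ess\,sup}\|J_\ell^{\theta'}\|$ is finite.*

The path condition is how the "Cauchy domain" hypothesis of [5] must be read, since a skip connection around $\mathscr L_{\rm neg}$ breaks the bound. For example, take $w_2(w_1x+x)$ with $w_1=1$ negated and $X$ a uniform sign. Then $\mathrm{TV}(Y;-Y)=0$, while the $w_2$-derivative changes from $2X$ to $0$.

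For the last result, let $\Theta=\mathbb R^d$, and let $\Theta^*\ne\emptyset$ be the set of minimizers of a loss that depends only on the function computed. Following [5], the distance of layer $\ell$ from optimality is

$$
\|\theta\|_{*,\ell}:=\inf_{\alpha\ge0,\ \vartheta\in\Theta^*}\|\theta_\ell-\alpha\vartheta_\ell\| .
$$

**Theorem 4.** *Suppose that each negated layer feeds only an activation $\psi$ satisfying $\psi(z)=a\psi(-z)+c$ for some constants $a,c$. Suppose also that this activation is read only by affine layers with trainable biases. Then negation leaves every $\|\theta\|_{*,\ell}$ unchanged.*

This covers odd, even and sigmoid-like activations, including the step function with value $1/2$ at zero. Theorems 2–4 are proved in Appendix A.4.

## 6. Limitations

The version of (1) with $A=B(t)$ is false, so what we prove is the main-text statement of [5] with a corrected $A$. For constant noise, a finite $A$ costs either an arbitrarily small time shift or the curvature bound of Corollary 1. We do not treat noisy dynamics for nonsmooth losses. We have also not recomputed the numerical estimates of [5], which the additional term may affect.

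## 7. Conclusion

The unlearning time bound follows from the monotonicity of one quantity: the loss plus the squared displacement per unit time. Applying Itô's formula to that quantity proves the stochastic bound and identifies the noise term it requires, with the optimal weight.

# Supplementary Material

## A. Mathematical Proofs

We abbreviate $g_s:=\nabla f(\theta^s)$ and $u_s:=\theta^s-\theta^0$.

### A.1. The Time Bound

*Proof of Theorem 1.* Let $\tau>0$ and $V_s:=f(\theta^s)+\|u_s\|^2/(s+\tau)$. Itô's formula gives

$$
dV_s=-\Big\|g_s+\frac{u_s}{s+\tau}\Big\|^2ds+\underbrace{\Big[\frac12\mathrm{Tr}\big(\Sigma_s^\top\nabla^2f(\theta^s)\Sigma_s\big)+\frac{\|\Sigma_s\|^2}{s+\tau}\Big]}_{a_s}ds+dM_s, \tag{3}
$$

where $M$ is a local martingale with $M_0=0$. Hence, for $s\le t$,

$$
0\le V_s\le f(\theta^0)+\int_0^t|a_q|\,dq+M_s .
$$

The integral has expectation at most $A_\tau$. So $M$ is bounded below by an integrable variable, and Fatou's lemma gives $\mathbb EM_t\le0$. Therefore $\mathbb EV_t\le f(\theta^0)+A_\tau$, that is,

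$$
\mathbb E\|u_t\|^2\le(t+\tau)(\Delta+A_\tau).
$$

Since $|\delta(\theta^t)-\delta(\theta^0)|\le L\|u_t\|$, this proves (2). For $\tau=0$, use $A_\tau\le A_0$ and let $\tau\downarrow0$. ∎

**Remark.** When $\Sigma\equiv0$, equation (3) is the chain rule. It is then enough that $f$ be locally Lipschitz and that the path be absolutely continuous, with $f$ differentiable at $\theta^s$ and $\dot\theta^s=-\nabla f(\theta^s)$ for almost every $s$. Indeed, $V$ is then absolutely continuous and (3) holds almost everywhere.

### A.2. Removing the Time Shift

*Proof of Corollary 1.* Assume $A<\infty$, and set $V_s:=f(\theta^s)+\|u_s\|^2/s$. We bound $\mathbb EV_r$ by separating the mean of $u_r$ from its variance, and then apply (3).

*Mean.* Itô's formula for $f$, with the same use of Fatou's lemma, gives

$$
\mathbb Ef(\theta^r)+\mathbb E\int_0^r\|g_s\|^2ds\le f(\theta^0)+B(r).
$$

In particular, $\mathbb E\sup_{s\le r}\|u_s\|^2<\infty$ by Doob's inequality. Since $\mathbb Eu_r=-\mathbb E\int_0^rg_s\,ds$, Jensen's inequality yields

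$$
\mathbb Ef(\theta^r)+\|\mathbb Eu_r\|^2/r\le f(\theta^0)+B(r).
$$

*Variance.* Let $m_s:=\mathbb E\theta^s\in\Theta$ and $v(s):=\mathbb E\|\theta^s-m_s\|^2$. Apply Itô's formula to $\|\theta^s-m_s\|^2$. The stochastic integral has mean zero, by the moment bound above and the Burkholder–Davis–Gundy inequality. Because $\theta^s-m_s$ is centered, for almost every $s\le r$ we get

$$
v'(s)=-2\,\mathbb E\langle\theta^s-m_s,\ \nabla f(\theta^s)-\nabla f(m_s)\rangle+\mathbb E\|\Sigma_s\|^2\le2\kappa v(s)+\mathbb E\|\Sigma_s\|^2 .
$$

Thus $v(r)\le e^{2\kappa r}\,\mathbb E\int_0^r\|\Sigma_s\|^2ds$.

As $\mathbb E\|u_r\|^2=\|\mathbb Eu_r\|^2+v(r)$, we have $\mathbb EV_r\le f(\theta^0)+B(r)+v(r)/r$. The argument of Appendix A.1 on $[r,t]$, with $\tau=0$, gives

$$
\mathbb EV_t\le\mathbb EV_r+B(t)-B(r)+\mathbb E\int_r^t\frac{\|\Sigma_s\|^2}{s}\,ds\le f(\theta^0)+A .
$$

The Lipschitz bound on $\delta$ now gives (1). ∎

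### A.3. Necessity of the Noise Term

*Proof of Proposition 1.* Take $\mathcal N^\theta(x)=\theta x$ with loss $\frac12(\hat y-y)^2$, and let $D_r=\{(1,0)\}$ and $D_u=\{(1,1)\}$. Then $f(\theta)=\theta^2/2$, $\delta(\theta)=|\theta-\frac12|$ and $L=1$. Start at $\theta^0=\frac12$, the minimizer on the full data, with $\Sigma\equiv1$.

The variable $\theta^t$ is Gaussian with mean $e^{-t}/2$ and variance $v=(1-e^{-2t})/2$. Hence $\Delta=-v/4$ and $B(t)=t/2$. At $t=\frac12$ we have $0.316<v<0.317$, so

$$
L^2t\,(|\Delta|+B(t))<0.17<\frac{2v}{\pi}\le\big(\mathbb E|\theta^t-\tfrac12|\big)^2\le\mathbb E\big[(\delta(\theta^t)-\delta(\theta^0))^2\big].
$$

The third inequality holds because shifting a centered Gaussian cannot decrease its mean absolute value. ∎

*Proof of Proposition 2.* The idea is to split the trajectory with a short burst of noise where $f$ is linear, and then let the flow pull the two branches apart.

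Fix $0<q<r<t$. Let $G$ be smooth and nondecreasing, with $G=1$ on $(-\infty,r]$. Let $\rho$ be smooth, with $\rho(x)=|x|$ for $|x|\ge\frac12$. On $\Theta=(-R,R)\times(-1,t+1)$, where $R>G(t)$, set

$$
f(x,y)=C-y-G'(y)\big(\rho(x)-G(y)\big)-\int_0^yG'(z)^2dz,
\qquad
\delta(x,y)=\frac{G(t)|x|+t(y+1)}{\sqrt{G(t)^2+t^2}} .
$$

Choose $C$ so that $f\ge0$, and note that $L=1$. These functions arise from the model $\mathcal N^\theta(\xi)=f(\theta)+\xi\,\delta(\theta)$ with absolute-error loss, $D_r=\{(0,0)\}$ and $D_u=\{(1,0)\}$.

Start at $(0,0)$, and let the noise act on $x$ alone, with amplitude $\mathbf 1_{|x|<1}\mathbf 1_{q\le s<r}(r-s)^{-1/2}$. For $y\le r$ we have $f=C-y$. So up to time $r$, $y_s=s$ and $x_s$ is a time-changed Brownian motion stopped at $\pm1$. Its clock diverges as $s\uparrow r$, so $|x_r|=1$ almost surely. Consequently,

$$
B(t)=0,\qquad \mathbb E\int_0^t\|\Sigma_s\|^2ds=\mathbb Ex_r^2=1,\qquad A\le\max_{[q,r]}w .
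$$

On the curves $|x|=G(y)$ we have $-\nabla f=(G'(y)\operatorname{sign}x,\,1)$. Hence $\theta^s=(x_rG(s),s)$ for $s\ge r$. This gives $\Delta=t+\int_r^tG'(z)^2dz$ and $(\delta(\theta^t)-\delta(\theta^0))^2=G(t)^2+t^2$. Inequality (1) therefore forces

$$
\max_{[q,r]}w\ \ge\ \frac{G(t)^2}{t}-\int_r^tG'(z)^2dz .
$$

Let $G'$ increase to $1/r$ on $(r,t]$. The right side tends to $t/r^2-(t-r)/r^2=1/r$. Letting $q\uparrow r$ gives $w(r)\ge1/r$. ∎

### A.4. Properties of Negation

*Proof of Theorem 2.* The vectors $\varphi(Y)$ and $\varphi(-Y)$ are orthogonal, while $\langle\varphi(Y),\varphi(Y')\rangle\ge0$. Therefore

$$
\|\varphi(Y)-\varphi(Y')\|^2\le\|\varphi(Y)-\varphi(-Y)\|^2+\|\varphi(Y')\|^2-\|\varphi(-Y)\|^2 .
$$

By the triangle inequality, the last two terms together have expectation at most $2\varepsilon$. ∎

*Proof of Theorem 3.* The path condition gives $\mathcal N^{\theta^*}=G\circ F$ with $F(X)=Y$, and $\mathcal N^{\theta'}=G\circ(-F)$. Define $Z$, $Z'$ and $\Psi$ as follows:

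- For $\ell$ after $\mathscr L_{\rm neg}$, take $Z=Y$, $Z'=-Y$ and $\Psi(y)=\nabla_{\theta_\ell}G(y)$.
- Otherwise, take $Z=(X,Y)$, $Z'=(X,-Y)$ and $\Psi(x,y)=\epsilon\,DG(y)\,\nabla_{\theta_\ell}F(x)$.

The chain rule gives $\epsilon J_\ell^{\theta^*}=\Psi(Z)$ and $J_\ell^{\theta'}=\Psi(Z')$. For $\ell\in\mathscr L_{\rm neg}$, this uses that $F$ is linear in $\theta_\ell$. Both Jacobians are continuous functions of the bounded input, so $K_\ell<\infty$.

Any two laws on a Euclidean space have a coupling that disagrees with probability equal to their total variation distance [6]. Couple $Z$ and $Z'$ in this way. Their images under $\Psi$ then differ with probability at most $\mathrm{TV}(Z;Z')$, and almost surely by at most $K_\ell$. ∎

*Proof of Theorem 4.* This is the sign-symmetry argument of [2, 5] in condensed form. Let $\ell\in\mathscr L_{\rm neg}$ and $\vartheta\in\Theta^*$. For each affine layer reading the activation of $\ell$, with weight block $U$ and bias $b$,

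$$
U\psi(z)+b=(aU)\psi(-z)+(b+cU\mathbf 1).
$$

So negating $\vartheta_\ell$ and modifying those layers accordingly produces another minimizer. The set $\{\alpha\vartheta_\ell:\alpha\ge0,\ \vartheta\in\Theta^*\}$ is thus symmetric about zero, and $\theta_\ell$ and $-\theta_\ell$ are equally far from it. For $\ell\notin\mathscr L_{\rm neg}$, the block $\theta_\ell$ does not change. ∎
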